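# A Short Convergence Analysis of Sparsity Regularized Feature Selection via the Normal Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Fan (2017) minimize an $\ell_{2,r}$ loss $(0<r\le 2)$ with an $\ell_{2,p}$ penalty $(0<p\le 1)$ by iteratively reweighted least squares (IRLS). Their main result states that the algorithm descends to a stationary point with convergence order at least $\min(2-p,2-r)$. We give a short analysis based on the normal equations of a single step. Testing these equations against one component of the error gives the order in one line, with no block inverses and no null space condition. We prove the stated order for all data when $p=1$, when $r\ge1$, or when there are two classes. For every other choice of parameters, an example shows that the unqualified statement is false. There we prove it whenever the limit is determined by its zero pattern.

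## 1. Introduction

IRLS is a standard solver for sparsity regularized problems (Gorodnitsky & Rao, 1997; Daubechies et al., 2010; Nie et al., 2010). For a version with different exponents in the loss and the penalty, Peng and Fan (2017) state three theorems: the objective decreases, the iterates converge to a stationary point, and the order of convergence is at least

$$\sigma=\min(2-p,\,2-r).$$

They obtain descent from two lemmas. They obtain the order from a third, which partitions the coefficients, residuals and data into blocks and bounds the errors through nested pseudoinverses. The proofs of convergence and order are deferred to a supplement, which we have not seen.

Related rates are known for a single exponent and a vector unknown (Gorodnitsky & Rao, 1997; Xie et al., 2015; Peng, Kümmerle & Vidal, 2022). The closest argument is that of Daubechies et al. (2010, Theorem 7.9). They test the normal equations against the error, then apply a null space property and Hölder's inequality. We borrow the test, but first project the error onto the directions that break the zero pattern of the limit. Equivalence of norms then replaces both tools (Table 1). Unlike theirs, our constants are not explicit.

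Table 1: Ingredients of the rate proofs

| Analysis | Setting | The rate rests on |
|---|---|---|
| Daubechies et al. (2010) | one exponent, smoothed | null space property, Hölder estimates |
| Xie et al. (2015) | one exponent, unsmoothed | assumptions on the data and starting point |
| Peng & Fan (2017) | two exponents, matrix unknown | block partitions, nested pseudoinverses |
| This paper | two exponents, matrix unknown | normal equations, equivalence of norms |

Our descent proof is the known tangent line argument (Lu et al., 2015; Nie et al., 2019). For convergence of the whole sequence, we adapt the curve argument behind the Kurdyka–Łojasiewicz inequality (Kurdyka, 1998; Bolte et al., 2010) and the summation used by Absil et al. (2005). Chen et al. (2026) treat Bregman methods by applying that inequality after a change of variables. We instead run the curve argument directly in the IRLS norm, so the inequality is not assumed. Our only imported results are three standard facts about definable sets, and they are used only to show that the limit exists.

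## 2. The sparse feature selection problem

Let $X\in\mathbb R^{m\times n}$ be the data and $Y\in\mathbb R^{m\times c}$, $c\ge2$, the labels. Each row of $Y$ has one entry $1$ and all other entries $-1$. We write $|\cdot|$ for the Euclidean norm of a row and $\|\cdot\|$ for the Frobenius norm.

Let $a_i$ and $b_i$, $1\le i\le m+n$, be the rows of $\binom{X}{I}$ and $\binom{Y}{0}$, and put $u_i(W)=a_iW-b_i$. For $\lambda>0$, the objective is

$$\mathcal J(W)=\|XW-Y\|_{2,r}^r+\lambda\|W\|_{2,p}^p=\sum_{i=1}^{m+n}\lambda_i|u_i(W)|^{q_i},\tag{1}$$

where $(\lambda_i,q_i)=(1,r)$ for $i\le m$ and $(\lambda_i,q_i)=(\lambda,p)$ for $i>m$. From here on, the loss and the penalty are treated alike.

## 3. The IRLS method

Define the weights, the set of infinite weights, and the admissible directions by

$$s_i(W)=\tfrac12\lambda_iq_i|u_i(W)|^{q_i-2},\qquad Z(W)=\{i:\ u_i(W)=0,\ q_i<2\},$$

$$V(W)=\{H\in\mathbb R^{n\times c}:\ a_iH=0\text{ for all }i\in Z(W)\}.$$

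When $q_i=2$, the weight is constant. Peng and Fan handle zero rows as Nie et al. (2010) do, where working with reciprocal weights keeps a zero row at zero. An infinite weight is thus a constraint (see also Straszak & Vishnoi, 2016, Remark 3.1). The alternative of smoothing is discussed in Section 6.

**Algorithm 1** (Peng & Fan, 2017). Start from $W_1=(X^TX+\lambda I)^{-1}X^TY$ and set $W_{k+1}=W_k^+$, where

$$W^+=\operatorname*{argmin}_{W'\in W+V(W)}\ \sum_{i\notin Z(W)}s_i(W)\,|u_i(W')|^2 .$$

The rows of $H$ are among the vectors $a_iH$. Hence

$$\langle G,H\rangle_W=\sum_{i\notin Z(W)}s_i(W)\langle a_iG,a_iH\rangle$$

is an inner product on $V(W)$, with norm $\|\cdot\|_W$. So $W^+$ exists, is unique, and satisfies the normal equations

$$\sum_{i\notin Z(W)}s_i(W)\,\langle u_i(W^+),a_iH\rangle=0\qquad\text{for all }H\in V(W).\tag{2}$$

We call $W$ *stationary* if (2) holds with $W$ in place of $W^+$. Equivalently, there are rows $\Lambda_i$ such that

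$$\sum_i a_i^T\Lambda_i=0,\qquad u_i(W)=\Lambda_i/s_i(W)\quad(\text{with }1/\infty=0).\tag{3}$$

This is Peng and Fan's equation $\partial\mathcal J/\partial W=0$, written with reciprocal weights. Section 5.2 compares it with other notions of stationarity.

## 4. Convergence and its order

Below, $C$ denotes positive constants that do not depend on $k$ and may change from line to line.

**Theorem 1.** *For every $k$,*

$$\mathcal J(W_{k+1})\le\mathcal J(W_k)-\|W_{k+1}-W_k\|_{W_k}^2.\tag{4}$$

*In particular, $\mathcal J(W_k)$ decreases to a limit $\mathcal J_\infty\ge0$.*

*Proof.* Write $W=W_k$ and $D=W^+-W$. The rows in $Z(W)$ stay zero. For the others, bound the concave function $x^{q_i/2}$ by its tangent at $x=|u_i(W)|^2$:

$$\begin{aligned}\mathcal J(W^+)-\mathcal J(W)&\le\sum_{i\notin Z(W)}s_i(W)\big(|u_i(W^+)|^2-|u_i(W)|^2\big)\\&=\sum_{i\notin Z(W)}s_i(W)\big(2\langle u_i(W^+),a_iD\rangle-|a_iD|^2\big).\end{aligned}$$

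By (2), the last sum equals $-\|D\|_W^2$. □

Theorem 1 makes the steps square summable, and we need them to be summable. Call a set or map *definable* if it is described by a first-order formula over $\mathbb R$ using real constants, $+$, $\times$, $<$ and $\exp$. All the functions and sets of Sections 2 and 3 are definable. We use the following facts (Wilkie, 1996; van den Dries, 1998, Chapters 3, 6 and 7).

- **(F1)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(F2)** A definable family of nonempty sets $S_t\subset\mathbb R^d$ has a definable selection $\gamma(t)\in S_t$.
- **(F3)** A definable real function on $(0,\rho)$ is, after decreasing $\rho$, $C^1$, monotone, and either identically zero or nowhere zero.

**Theorem 2.** *The sequence $W_k$ converges, and its limit $W^*$ is stationary.*

*Proof.* The sets $Z(W_k)$ increase, so they eventually equal a fixed set $Z_0$. The iterates then lie in the bounded definable set

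$$\Omega=\{W:\ Z(W)=Z_0,\ \mathcal J(W)\le\mathcal J(W_1)\}.$$

Put $\delta(W)=\|W^+-W\|_W$. Since $q_i\le2$, the weights are bounded away from zero on $\Omega$, and so $\|W^+-W\|\le C\delta(W)$ there. For convergence it suffices to show that $\sum_k\delta(W_k)<\infty$.

Let $t_k=\mathcal J(W_k)-\mathcal J_\infty$. If some $t_k=0$, the sequence is eventually constant by (4). Otherwise, (F1) shows that $\Omega_t=\{W\in\Omega:\mathcal J(W)=\mathcal J_\infty+t\}$ is nonempty for all $t$ in some interval $(0,\rho)$. By (F2), choose a definable curve with

$$\gamma(t)\in\Omega_t,\qquad\delta(\gamma(t))\le\inf_{\Omega_t}\delta+t.$$

Apply (F3) to the entries $v_{ij}(t)$ of the rows $u_i(\gamma(t))$, which include the entries of $\gamma$, and then to the speed $\nu(t)=\|\gamma'(t)\|_{\gamma(t)}$. Omitting entries that vanish identically, and using $|v_{ij}|\le|u_i(\gamma)|$, we get

$$\nu\le C\sum_{i,j}|v_{ij}|^{q_i/2-1}|v_{ij}'|\le C\sum_{i,j}\Big|\big(|v_{ij}|^{q_i/2}\big)'\Big|.$$

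Each $|v_{ij}|^{q_i/2}$ is bounded and monotone, so $\nu$ is integrable. Being monotone, $\nu$ has a nonincreasing integrable majorant $h$ near $0$, namely itself or a constant.

Since $\gamma'\in V(\gamma)$, differentiating $\mathcal J(\gamma(t))=\mathcal J_\infty+t$ and using (2) gives

$$1=2\sum_{i\notin Z_0}s_i(\gamma)\langle u_i(\gamma),a_i\gamma'\rangle=2\langle\gamma-\gamma^+,\gamma'\rangle_\gamma\le2\,\delta(\gamma)\,h .$$

At $t=t_k$ this yields $1\le2h(t_k)(\delta(W_k)+t_k)$. As $th(t)\le\int_0^th\to0$, we have $1\le4h(t_k)\delta(W_k)$ for large $k$. By (4),

$$\delta(W_k)\le4h(t_k)\,\delta(W_k)^2\le4h(t_k)(t_k-t_{k+1})\le4\int_{t_{k+1}}^{t_k}h .$$

The right side is summable, so $W_k$ converges to some $W^*$.

Zero rows stay zero, so $Z(W_k)\subset Z(W^*)$ and $V(W^*)\subset V(W_k)$. For $H\in V(W^*)$, equation (2) at $W_k$ involves only indices $i\notin Z(W^*)$. Their weights have finite limits, and letting $k\to\infty$ proves stationarity. □

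For the rate, abbreviate $Z=Z(W^*)$, $V=V(W^*)$, $Z_k=Z(W_k)$ and $s_i^k=s_i(W_k)$. Split the error as

$$W_k-W^*=T_k+N_k,\qquad T_k\in V,\quad N_k\in V^\perp,$$

using the Frobenius inner product, and put $e_k=\|W_k-W^*\|$. For $i\in Z$ we have $u_i(W_k)=a_iN_k$. Thus $N_k$ measures the coefficients and residuals that vanish in the limit.

**Lemma 1.** *For all large $k$, $\ \|N_{k+1}\|\le C\|N_k\|^\sigma$.*

*Proof.* If $N_k=0$, then $Z_k=Z$ and $N_{k+1}=0$. So assume $0<\|N_k\|\le1$. For $i\in Z\setminus Z_k$ we have $s_i^k\ge\|N_k\|^{-\sigma}/C$, because $2-q_i\ge\sigma$. For $i\in Z_k$ we have $a_iN_{k+1}=0$, so we may take $H=N_{k+1}$ in (2). Since $(\sum_{i\in Z}|a_iH|^2)^{1/2}$ is a norm on $V^\perp$,

$$\frac{\|N_{k+1}\|^2}{C\|N_k\|^{\sigma}}\le\sum_{i\in Z\setminus Z_k}s_i^k|a_iN_{k+1}|^2=-\sum_{i\notin Z}s_i^k\langle u_i(W_{k+1}),a_iN_{k+1}\rangle\le C\|N_{k+1}\|.\tag{5}$$

The last step holds because the weights and rows with $i\notin Z$ are bounded. □

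**Theorem 3.** *The order of convergence is at least $\sigma$, that is, $e_{k+1}\le Ce_k^\sigma$ for all large $k$, if any one of the following holds:*

*(a) $V=\{0\}$, so that $W^*$ is determined by its zero pattern;*

*(b) $p=1$ or $r\ge1$;*

*(c) $c=2$.*

*Proof.* (a) Here $e_k=\|N_k\|$, so this is Lemma 1.

(b) Write $s_i^*=s_i(W^*)$ and $u_i^*=u_i(W^*)$. Subtract the stationarity equation from (2). For $H\in V$ this gives

$$\sum_{i\notin Z}s_i^k\langle a_iT_{k+1},a_iH\rangle=-\sum_{i\notin Z}\big\langle(s_i^k-s_i^*)u_i^*+s_i^k\,a_iN_{k+1},\ a_iH\big\rangle.\tag{6}$$

These weights are smooth and positive near $W^*$, so $|s_i^k-s_i^*|\le Ce_k$. Taking $H=T_{k+1}$ gives $\|T_{k+1}\|\le C(e_k+\|N_{k+1}\|)$. By Lemma 1, for all values of the parameters,

$$e_{k+1}\le C(e_k+e_k^\sigma).\tag{7}$$

In case (b) we have $\sigma\le1$, and the claim follows.

(c) By (b), we may assume $\sigma>1$. The reflection $(x,y)\mapsto(-y,-x)$, applied to each row, fixes $Y$ and $W_1$. By uniqueness of each step it fixes every $W_k$, and hence $W^*$. It preserves $V$, so it also fixes $T_k$ and $N_k$. All rows of these matrices are therefore multiples of $(1,-1)$. For $i\notin Z$, Taylor expansion along this line gives

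$$(s_i^k-s_i^*)u_i^*=-(2-q_i)\,s_i^*\,a_i(T_k+N_k)+O(e_k^2).$$

Put $\tau_k=\|T_k\|_{W^*}$ and take $H=T_k$ in (6). The left side is at most $(1+o(1))\tau_{k+1}\tau_k$. By the expansion and Lemma 1, the right side is at least $\sigma\tau_k^2-C(\|N_k\|+\tau_k^2)\tau_k$. Since $\sigma>1$, for large $k$ we obtain

$$\tau_k\le\tau_{k+1}+C\|N_k\|.$$

Now $\tau_j\to0$, and eventually $\|N_{j+1}\|\le\frac12\|N_j\|$ by Lemma 1. Summing from $k+1$ onward gives $\tau_{k+1}\le C\|N_{k+1}\|$. Hence $e_{k+1}\le C\|N_{k+1}\|\le Ce_k^\sigma$. □

## 5. Examples

Both examples use the prescribed labels and the prescribed starting point.

### 5.1 The order can fail in the remaining case

Fix any $c\ge3$ and $p,r<1$, so that $\sigma>1$. The example is modeled on the linear convergence of Weiszfeld's method away from the data points (Katz, 1974).

Take one sample from each class and a single feature equal to $1$. The labels $f_1,\dots,f_c$ have mean $f=\frac{2-c}{c}(1,\dots,1)\ne0$. The vectors $f_j-f$ are orthogonal to $f$ and have a common length $\beta>0$. Hence $W_k=x_kf$, with $x_1=c/(c+\lambda)$ and $x_{k+1}=g(x_k)$, where

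$$g(x)=\frac1{1+\lambda\varphi(x)},\qquad\varphi(x)=\frac{p}{cr}\,(x|f|)^{p-2}\big((1-x)^2|f|^2+\beta^2\big)^{1-r/2}.$$

On $[\frac12,1]$ we have $\varphi'<0$, so $g'>0$. For small $\lambda$, this interval contains $x_1$ and is mapped into itself. The equality $x_2=x_1$ means $c\,\varphi(x_1)=1$. This holds for at most one $\lambda$, which we exclude. Then $x_k$ converges strictly monotonically to some $x^*$, and

$$e_{k+1}/e_k\longrightarrow g'(x^*)>0 .$$

The convergence is not superlinear. No zero row occurs, so the convention for zero rows plays no part.

The failure persists even if $W^*$ is required to be a sparse global minimizer. At $(r,\lambda)=(1,0)$, the objective $\sum_j|w-f_j|$ has the unique minimizer $f$, with positive definite Hessian. For nearby $(r,\lambda)$ with $\lambda>0$, the objective is therefore strictly convex on a fixed ball about $f$ that contains all its global minimizers. As $\lambda\to0$, the critical point $x^*f$ enters this ball, so it is the global minimizer. Appending zero columns to $X$ makes it sparse without changing $e_k$.

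### 5.2 The meaning of stationarity

Equation (3) gives

$$\mathcal J(W^*+H)-\mathcal J(W^*)=\sum_{i\in Z}\big(\lambda_i|a_iH|^{q_i}-2\langle\Lambda_i,a_iH\rangle\big)+o(\|H\|).$$

If $q_i<1$ for all $i\in Z$, the sum is nonnegative for small $H$. Then $0$ is a Fréchet subgradient of $\mathcal J$ at $W^*$. This always applies when $p<1$ and either $r<1$ or $r=2$.

The stronger conclusion cannot hold over the whole parameter range, because a row may become zero too early. The phenomenon is classical (Kuhn, 1973; Straszak & Vishnoi, 2016). Take $X=(2,-1)^T$, labels $(1,-1)$ and $(-1,1)$, $\lambda=p=1$ and $r=\frac32$. Then $W_1=\frac12(1,-1)$ fits the first sample exactly, and the iteration never moves. However,

$$\mathcal J\big(x(1,-1)\big)=2^{3/4}\big(|2x-1|^{3/2}+|1-x|^{3/2}\big)+\sqrt2\,|x|$$

has derivative $\sqrt2-\frac32\,2^{1/4}<0$ at $x=\frac12$. Stationarity in Theorem 2 must therefore be read as in (3). Even for convex $\mathcal J$, it does not imply global optimality.

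## 6. Discussion and conclusion

Each part of the analysis comes from a choice of test direction in (2). The step gives descent, the tangent of a definable curve gives convergence, and the components of the error give the rate.

The order $\min(2-p,2-r)$ always holds for the component $N_k$. For the whole error, it holds for all data and all $\lambda$ exactly when $p=1$, $r\ge1$ or $c=2$. For the other parameters it holds when $V=\{0\}$, and Section 5.1 shows that the linear term in (7) cannot be dropped in general.

Nie et al. (2010) also allow smoothing, which replaces $|u_i|^2$ by $|u_i|^2+\varepsilon$. This amounts to appending the constant entry $\sqrt\varepsilon$ to every $u_i$. The proofs of Theorems 1 and 2 then apply unchanged, with every $Z(W)$ empty. They give convergence to an ordinary critical point of the smoothed objective, which is a global minimizer of that objective when $p=1$ and $r\ge1$.
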